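# Branch-and-Bound Decoding with Narrow Convex Bounds Can Be Nearly Exhaustive on Latent Variable Conditional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact decoders for latent conditional random fields use upper bounds to dismiss the labelings that they do not visit. We ask how tight such bounds can be. We consider convex programs in the log scores that are *narrow* (each constraint has limited dimension) and come from a library of limited size, fixed before the scores are seen. This covers latent-dynamic inference (LDI), the Park–Darwiche bound, and weighted mini-buckets. With $q$ labels, length $m$, and a sufficiently large polynomial number of latent variables, we prove that certifying the optimum can require bounds of total size $q^{(1-\varepsilon)m}$. With $k$ latent variables per label and total size $s$, the best ratio that can be certified in the worst case is $\exp\Theta(m\ln q\ln k/\ln s)$. This second result holds for $s$ between a polynomial and an exponential, when $k$ exceeds a fixed power of the constraint dimension and of the logarithms of $s$ and the library size. A block version of the Park–Darwiche bound attains it. No complexity assumption is used.

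**Index Terms.** Latent variable conditional models, exact decoding, branch-and-bound, convex relaxations.

## I. Introduction

Many labeling tasks in language and vision involve structure that the annotation does not record. Latent conditional random fields (LCRFs) model this structure by splitting each label into several latent variables [1]. The probability of a labeling is then a sum over latent-labelings. Sun [2], adapting a reduction of Lyngsø and Pedersen [3], showed that maximizing this sum is NP-hard on a chain.

Sun also presented an exact method, latent-dynamic inference (LDI) [2], [4]. It visits latent-labelings in order of probability, and stops once the unvisited mass cannot beat the best labeling found. It is meant for models whose probability is concentrated on the top $n$ latent-labelings. The unvisited mass is a crude upper bound, and one may hope that a better bound would end the search much earlier. Sun considered the branch-and-bound method of Park and Darwiche [5] for this purpose, and left open how tight its bound is on LCRFs.

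In this paper, we answer the worst-case form of this question for a large class of bounds. The class consists of convex programs with constraints of limited dimension. The decoder may select them in any way from a library, which can be exponentially large. When the number of latent variables is large enough, we obtain two results.

First, exact decoding can require bounds of total size $n^{1-\varepsilon}$ on lattices where the top $n$ latent-labelings carry 99% of the probability and LDI stops within $n$ steps. Thus the linear dependence of LDI on $n$ is essentially optimal in the class. The result holds up to $n=q^m$, the number of all labelings.

Second, we determine the best trade-off between size and tightness, up to a constant factor in the logarithm of the ratio. The Park–Darwiche bound, applied to blocks of positions, attains it.

Both results are unconditional. They concern this class of decoders rather than all algorithms.

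## II. Latent Conditional Random Fields

We use the lattice formulation of [2]. There are $m$ positions, and the label set is $\mathcal Y=\{0,\dots,q-1\}$ with $q\ge2$. Each label $y$ has a set $\mathcal H(y)$ of $k$ latent variables, and these sets are disjoint. The lattice has a node for each position and latent variable. Edges join the nodes at adjacent positions.

The observations and the model weights give each node and edge a positive score. Let $\theta$ be the vector of the logarithms of these scores. For a latent-labeling, or path, $\pmb h$, let $\theta(\pmb h)$ be the sum of its log scores. Define

$$
W_\theta(\pmb y)=\sum_{\pmb h\in\mathcal H(y_1)\times\dots\times\mathcal H(y_m)}e^{\theta(\pmb h)},\qquad W^*_\theta=\max_{\pmb y}W_\theta(\pmb y).
$$

The probability of $\pmb y$ is proportional to its weight $W_\theta(\pmb y)$. For any distribution $\rho$ on the latent-labelings of $\pmb y$, Jensen's inequality gives

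$$
\ln W_\theta(\pmb y)\ \ge\ \sum_{\pmb h}\rho(\pmb h)\big(\theta(\pmb h)-\ln\rho(\pmb h)\big).\tag{1}
$$

The right side is affine in $\theta$.

## III. Complexity of Certified Inference

**Definition 1 (Convex bound).** A *program* has real variables $u=(u_0,u_1,\dots)$, any number of affine equations in $(\theta,u)$, and $s\ge1$ constraints

$$
\ell_i(\theta,u)\in K_i,\qquad i=1,\dots,s.
$$

Each $\ell_i$ is an affine map, and each $K_i$ is an arbitrary convex subset of $\mathbb R^w$. We call $s$ the *size* and $w$ the *width*. The *value* $B(\theta)$ is the infimum of $u_0$ over the feasible $u$. The program is a *bound for the cell* $\mathcal C\subseteq\mathcal Y^m$ if $B(\theta)\ge\ln W_\theta(\pmb y)$ for all $\theta$ and all $\pmb y\in\mathcal C$.

Any computation on the scores by sums, products, maxima and positive powers gives a program of width 3. In logarithms, products and powers become equations. A sum becomes $u\ge\ln(e^{u'}+e^{u''})$, and a maximum becomes $u\ge\max(u',u'')$. All these operations are nondecreasing, so the value is the logarithm of the computed result.

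This covers the forward algorithm, the Park–Darwiche bound [5], and weighted mini-buckets [6]. Optimized cost shifts, as in [7], only add variables and equations. Small semidefinite constraints are also allowed.

**Definition 2 (Certified inference).** A *library* for $(q,k,m)$ is a set of $M$ pairs, each consisting of a cell and a bound for it. Its width is the largest width of its bounds.

**Instance:** A lattice $\theta$ and a ratio $R\ge1$.

**Question:** Which pairs of the library have cells that cover $\mathcal Y^m$ and values that are all at most $\ln(RW^*_\theta)$?

Such a set of pairs is an *$R$-certificate*. Its *cost* is the sum of the sizes of its bounds.

The leaves of a completed exact branch-and-bound search form a 1-certificate. Finding the certificate is free, so the decoder may branch adaptively and may know the optimum in advance. For fixed $q$, one bound for each partial labeling and each elimination order gives $\ln M=O(m\ln m)$.

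Some limit on $M$ is necessary. For each lattice $\theta^\circ$, the small bound $\ln W^*_{\theta^\circ}+\sum_i\max(\theta_i-\theta_i^\circ,0)$ has the answer built in and is exact at $\theta^\circ$.

**Theorem 1.** *Fix integers $q\ge2$ and $\kappa\ge1$, and fix $0<\varepsilon<1$. There is an integer $C$ such that the following holds for all large $m$, with $k=m^C$. Take any library with $w\le m^\kappa$ and $\ln M\le m^\kappa$, and any power $n$ of $q$ with $k\le n\le q^m$. Then there is a lattice on which:*

1. *the top $n$ latent-labelings carry at least 99% of the probability;*
2. *LDI stops within $n$ steps;*
3. *every 1-certificate costs at least $n^{1-\varepsilon}$.*

In particular, a search with polynomial-size bounds from such a library can need $q^{(1-\varepsilon)m}/\mathrm{poly}(m)$ leaves.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $w\ge3$ and*

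$$
k\ge(w+\ln M+\ln s)^C,\qquad (mqk)^C\le s\le q^{m/C}.
$$

*For every library of $M$ bounds of width at most $w$, there is a lattice on which every $R$-certificate of cost at most $s$ has*

$$
\ln R\ \ge\ c\,\frac{m\ln q\,\ln k}{\ln s}.
$$

For example, take $q=2$ and $k=m$. Then every single bound for $\mathcal Y^m$ of polynomial size and constant width overestimates the optimum by a factor $2^{\Omega(m)}$ on some lattice.

The proof follows the approach to linear programming lower bounds in [8], [9]. We describe the borrowed ideas in Section IV-D.

### A. Proof

We construct two kinds of lattices from the same layers. We then show that a bound of size $s$ can dismiss only a little more than $s$ of the labelings that matter.

Let $L$ be an integer above a sufficiently large absolute constant. Let $Q\ge L^6$ and $2\le d\le m$ be integers, and put

$$
n=q^d,\qquad N=L^3,\qquad r=\lceil\ln n/\ln Q\rceil.
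$$

We assume that

$$
\max(w,\ln M,\ln n)\le L,\qquad k\ge2NQ+1.\tag{2}
$$

In particular, $1\le r\le L$. By the prime number theorem, there are distinct primes $p_1,\dots,p_N$ in $(Q,2Q]$.

A *word* is an element $v\in\mathcal Y^d$, read as an integer in base $q$. Its residue in *layer* $j$ is $c_j(v)=v\bmod p_j$. The product of any $r$ of the primes exceeds $n$. Hence **two distinct words have equal residues in fewer than $r$ layers**.

A *marking* $z$ assigns a bit $z(j,x)$ to each layer $j$ and residue $x$ modulo $p_j$. Write

$$
z_j(v)=z(j,c_j(v)),\qquad a_z(v)=\frac1N\sum_{j=1}^Nz_j(v).
$$

The marking is *sparse* if $a_z(v)\le2/L$ for every word $v$.

**Blocks.** The set $\mathcal H(y)$ consists of the variables $(y,j,x)$, one variable $(y,\star)$, and unused variables that bring its size to $k$. We declare certain nodes and edges *open*. Open nodes and edges have score 1 unless stated otherwise.

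A *block* has $d$ consecutive positions. At its first position, the nodes $(y,j,y\bmod p_j)$ are open. At its other positions, all nodes $(y,j,x)$ are open. Its open edges are

$$
(y,j,x)\to(y',j,(qx+y')\bmod p_j).
$$

At its last position, the node $(y,j,x)$ has log score $-\lambda(1-z(j,x))$, where $\lambda>0$ is chosen below. Thus a word $v$ has exactly one open path in each layer $j$, and this path has log score $-\lambda(1-z_j(v))$.

A lattice consists of blocks followed by a *tail*, which may be empty. Each tail position has one open node, with label 0. All edges between blocks, and all edges into tail positions, are open. Every node or edge that is not open has score $1/(100N(qk)^m)$. In both lattices below, a path meets at most one score above 1, namely $100N$. So the paths that are not fully open have total weight at most 1.

We write $\theta_z$ for the resulting lattice. In each construction, we give every word $v$ a labeling $\pmb y(v)$ and an affine function $f_v$, both independent of $z$, such that

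$$
f_v(\theta)\le\ln W_\theta(\pmb y(v))\ \text{ for all }\theta,\qquad f_v(\theta_z)=\alpha+\beta\big(a_z(v)-\tfrac12\big).\tag{3}
$$

The numbers $\alpha$ and $\beta>0$ depend on neither $v$ nor $z$.

**The concentrated lattice.** Use one block, with $\lambda=1$. In this block, also open the nodes $(y,\star)$ and the edges between them. Give these nodes score $100N$ at position $d$. Let $\pmb y(v)$ be $v$ followed by zeros.

Define $f_v$ by (1), with probability $100/101$ on the $\star$ path and $1/(101N)$ on each layer path. Then

$$
f_v(\theta_z)=\ln(101N)-\frac{1-a_z(v)}{101}.
$$

So (3) holds with $\alpha=\ln(101N)-1/202$ and $\beta=1/101$. If $z$ is sparse, then

$$
W^*_{\theta_z}\le100N+N\Big(\frac1e+\frac2L\Big)+1\le100.4N<100.5N\le e^\alpha.\tag{4}
$$

**The repeated lattice.** Use $t=\lfloor m/d\rfloor$ blocks, all with the same marking and with $\lambda=\ln L$. Let $\pmb y(v)$ be $t$ copies of $v$ followed by zeros.

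Define $f_v$ by (1), with the uniform distribution on the $N^t$ open paths of $\pmb y(v)$. Then $f_v(\theta_z)=t\ln N-t(1-a_z(v))\ln L$. So (3) holds with $e^\alpha=L^{5t/2}$ and $\beta=t\ln L$. If $z$ is sparse, the open paths of any word in one block have total weight at most $3L^2$. Therefore

$$
W^*_{\theta_z}\le(3L^2)^t+1\le(4L^2)^t\le L^{-t/4}e^\alpha.\tag{5}
$$

It remains to find a sparse marking for which values below $\alpha$ are expensive.

A *pattern* on a set $I$ of layers is a choice of one residue for each layer in $I$. Call a nonempty set $S$ of words *spread* if there is a set $J$ of fewer than $r$ layers, its *core*, with two properties:

- All words of $S$ have the same pattern on $J$.
- If $I$ is disjoint from $J$ and $|I|\le2r+1$, every pattern on $I$ occurs in at most a fraction $L^{-18|I|}$ of $S$.

**Lemma 3.** *Every set of words can be partitioned into spread sets and a remainder of at most $L^{54r}$ words.*

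*Proof.* Let $|A|>L^{54r}$. Consider the patterns, on sets $J$ of at most $3r$ layers, that occur in at least a fraction $L^{-18|J|}$ of $A$. The empty pattern qualifies. Choose one with $|J|$ largest, and let $S$ be the set of words of $A$ that have it.

Since $|S|>1$, we have $|J|<r$. For $I$ as in the definition, $|J\cup I|\le3r$. A pattern on $I$ occurring in more than a fraction $L^{-18|I|}$ of $S$ would therefore contradict the choice of $J$. So $S$ is spread. Remove it from $A$ and repeat. ∎

The next lemma gives signed weights to the words. These weights behave almost like a positive measure on the sets of a given family. Yet under them, the average word appears to be at least 60% marked.

**Lemma 4.** *Let $\mathcal A$ be a family of at most $e^{2L^2}$ sets of words, and let $\Delta=3L^{62r}$. There are a sparse marking $z$ and a real function $\mu$ on the words such that, for every $A\in\mathcal A$,*

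$$
\sum_{v\in A}\mu(v)\ge\frac{|A|}{2\cdot4^r}-\Delta,\qquad \sum_{v\in A}\mu(v)\big(a_z(v)-0.6\big)\ge-\Delta.\tag{6}
$$

*Proof.* Fix a partition of each $A\in\mathcal A$ by Lemma 3, with a core for each spread part. Then choose the bits of $z$ independently, each equal to 1 with probability $1/L$. By the Chernoff bound, $z$ fails to be sparse with probability at most $ne^{-L^2/3}<1/2$.

Put $\xi(j,x)=\frac34(Lz(j,x)-1)$. These variables are independent and have mean zero. They satisfy $1+\xi\ge1/4$ and $1+|\xi|\le L$. Write $\xi_j(v)=\xi(j,c_j(v))$ and $\xi_I(v)=\prod_{j\in I}\xi_j(v)$. Define

$$
\mu(v)=\sum_{I\subseteq\{1,\dots,N\},\ |I|\le2r}\xi_I(v).
$$

Then $|\mu(v)|\le\sum_{i\le2r}(NL)^i\le2L^{8r}$.

*Step 1: choosing the marking.* Let $S$ be one of the spread parts, with core $J$, and let $\mathbb E_S$ denote the average over $S$. Let $I$ be disjoint from $J$, with $1\le|I|\le2r+1$. Then $X=\mathbb E_S\,\xi_I$ is a homogeneous multilinear polynomial of degree $|I|$ in the variables $\xi(j,x)$. Its coefficients are the frequencies of the patterns on $I$. Their squares therefore sum to at most $L^{-18|I|}$.

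Let $\nu=L^3$. The function $|X|^\nu$ is convex in each variable. So its expectation does not decrease when the variables are replaced, one at a time, by independent uniform signs times $L$.

We now use Bonami's inequality [10, Thm. 9.21]: a polynomial $P$ of degree at most $D$ in independent uniform signs satisfies $\|P\|_\nu\le(\nu-1)^{D/2}\|P\|_2$ for $\nu\ge2$. It gives

$$
\|X\|_\nu\le\big(L^{3/2}\cdot L\cdot L^{-9}\big)^{|I|}=L^{-6.5|I|}.
$$

By Markov's inequality,

$$
|\mathbb E_S\,\xi_I|\le L^{-6|I|}\tag{7}
$$

except with probability at most $L^{-\nu/2}\le e^{-L^3}$. The number of pairs $(S,I)$ is at most $e^{2L^2}n(N+1)^{2r+1}\le e^{3L^2}$. Hence some sparse marking satisfies (7) for all of them. Fix it.

*Step 2: the weight of a spread part.* In this step and the next, $I$ ranges over sets of layers disjoint from $J$. For $j\in J$, the function $\xi_j$ is constant on $S$. So on $S$ we have

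$$
\mu=\sum_I\pi_I\,\xi_I,\qquad\text{where}\quad \pi_I=\sum_{T\subseteq J,\ |T|\le2r-|I|}\xi_T
$$

is a constant. Let $\pi=\prod_{j\in J}(1+\xi_j)\ge4^{-r}$.

If $|I|\le r$, then $\pi_I=\pi$. If $|I|>2r$, then $\pi_I=0$. In between, $|\pi_I|\le L^r\le\pi(4L)^r$. In all cases,

$$
|\pi_I|\le\pi(4L)^{|I|}.\tag{8}
$$

Put $\delta=\sum_{i\ge1}(N\cdot4L\cdot L^{-6})^i\le8/L^2$. By (7) and (8),

$$
|\mathbb E_S\,\mu-\pi|\le\pi\delta.\tag{9}
$$

In particular, $\mathbb E_S\,\mu\ge1/(2\cdot4^r)$.

*Step 3: the marks in a spread part.* Let $j\notin J$, and put $b=\frac34(L-1)$. We have $z_j\xi_j=bz_j$ and $z_j=(1+\frac43\xi_j)/L$. Hence, on $S$,

$$
\mu z_j=\sum_{I\not\ni j}\gamma_I\Big(\xi_I+\tfrac43\,\xi_{I\cup\{j\}}\Big),\qquad \gamma_I=\frac{\pi_I+b\,\pi_{I\cup\{j\}}}{L}.
$$

Since $3/4\le(1+b)/L\le1$, we have $\gamma_\emptyset\ge3\pi/4$ and $|\gamma_I|\le\pi(4L)^{|I|+1}$. Also, $\gamma_I=0$ for $|I|>2r$. Applying (7) to every nonconstant term gives

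$$
\mathbb E_S(\mu z_j)\ge\pi\Big(\frac34-4L\delta-\frac43\delta\Big)\ge\pi\Big(\frac34-\frac{64}L\Big).
$$

For $j\in J$, the bit $z_j$ is constant on $S$, so $\mathbb E_S(\mu z_j)\ge0$. Now average over $j$, using $|J|/N\le L^{-2}$ and (9):

$$
\mathbb E_S(\mu a_z)\ge(1-L^{-2})\,\pi\Big(\frac34-\frac{64}L\Big)\ge0.6\,\pi(1+\delta)\ge0.6\,\mathbb E_S\,\mu.
$$

Finally, sum Steps 2 and 3 over the spread parts of $A$. These parts contain at least $|A|-L^{54r}$ words. The remainder changes either sum in (6) by at most $L^{54r}\cdot2L^{8r}$. This proves (6). ∎

**Lemma 5.** *Fix a library satisfying (2), and either construction. There is a sparse marking $z$ with the following property. If a bound of size $s$ in the library has $B(\theta_z)<\alpha$, then its cell contains $\pmb y(v)$ for at most $sL^{63r}$ words $v$.*

*Proof.* Bounds with $s>n$ satisfy the claim trivially. Take a bound with $s\le n$. Let $A$ be the set of words $v$ with $\pmb y(v)$ in its cell. Let $Z$ be the finite set of all markings with $B(\theta_z)<\alpha$. We may ignore this bound if $Z$ is empty.

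For each $z\in Z$, choose a feasible $u^z$ at $\theta_z$ with $u^z_0<\alpha$. Put $x_i^z=\ell_i(\theta_z,u^z)$, and let $P_i\subseteq K_i$ be the convex hull of the points $x_i^z$, $z\in Z$. The equations of the program, together with the conditions $\ell_i(\theta,u)\in P_i$, define a nonempty polyhedron of feasible pairs $(\theta,u)$.

For $v\in A$, the affine function $u_0-f_v(\theta)$ is nonnegative on this polyhedron, by (3). Apply the affine Farkas lemma, and group the inequalities that describe each $P_i$. We obtain affine functions $g_{i,v}$ on $\mathbb R^w$, nonnegative on $P_i$, such that

$$
u_0-f_v(\theta)=\sum_{i=1}^sg_{i,v}\big(\ell_i(\theta,u)\big)
$$

on the polyhedron. The nonnegative constant from the Farkas lemma is absorbed in $g_{1,v}$. By (3), for all $z\in Z$ and $v\in A$,

$$
\frac12-a_z(v)=\frac{\alpha-u_0^z}{\beta}+\sum_{i=1}^s\frac{g_{i,v}(x_i^z)}{\beta}.\tag{10}
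$$

The functions $g_{i,v}$ are the same for all $z\in Z$.

Put into a family $\mathcal A$ the set $A$ and all the sets

$$
\{v\in A:\ g_{i,v}(x)>\tau\},\qquad 1\le i\le s,\quad x\in\mathbb R^w,\quad\tau\in\mathbb R.
$$

For fixed $i$, these sets are cut out by halfspaces from the coefficient vectors of the $g_{i,v}$, which lie in $\mathbb R^{w+1}$. Such halfspaces have VC dimension $w+2$. By Sauer's lemma [11], they cut out at most $(n+1)^{w+2}$ sets. Doing this for every bound gives

$$
|\mathcal A|\le M(n+1)^{w+3}\le e^{2L^2}.
$$

Now take $z$ and $\mu$ from Lemma 4, and consider a bound with $z\in Z$. The $s+1$ terms on the right of (10) are nonnegative, so each lies in $[0,1/2]$. Let $G(v)$ be one of them. Each set $\{v\in A:G(v)>\tau\}$ belongs to $\mathcal A$. By (6),

$$
\sum_{v\in A}\mu(v)G(v)=\int_0^{1/2}\sum_{v\in A:\,G(v)>\tau}\mu(v)\,d\tau\ \ge\ -\frac\Delta2.
$$

Thus the $\mu$-weighted sum of the right side of (10) is at least $-(s+1)\Delta/2\ge-s\Delta$.

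On the left side, write $\frac12-a_z=-(a_z-0.6)-0.1$. By (6), its weighted sum is at most $1.1\Delta-|A|/(20\cdot4^r)$. Comparing the two sides gives

$$
|A|\le42\cdot4^r s\Delta\le sL^{63r}.\qquad∎
$$

We now combine these facts. Suppose that $Q=L^g$ and $n\ge Q$. Then $r\le2\ln n/\ln Q$, so $L^{63r}\le n^{126/g}$. A certificate must cover all $n$ labelings $\pmb y(v)$. Hence, for the marking of Lemma 5,

$$
\text{a certificate whose values are all below }\alpha\text{ costs at least }n^{1-126/g}.\tag{11}
$$

*Proof of Theorem 1.* Take $L=m^{\kappa+1}$, $g=\lceil126/\varepsilon\rceil$, $Q=L^g$, $k=L^{g+4}$ and $d=\log_qn$. For large $m$, (2) holds and $n\ge Q$. Use the concentrated lattice with the marking of Lemma 5.

The $n$ open $\star$ paths have weight $100N$ each, and every other path has weight at most 1. As in (4), the total weight is at most $100.4Nn$. This proves item 1.

After visiting these $n$ paths, LDI has seen every labeling that has an open path. The unseen weight is then at most 1, which is below the best weight found. This proves item 2.

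By (4), all values in a 1-certificate are below $\alpha$. So (11) proves item 3. ∎

*Proof of Theorem 2.* Take $L=\lfloor k^{1/260}\rfloor$ and $Q=L^{252}$. Let $d$ be least with $n=q^d>s^2$. Then $Q\le n\le s^3$ and $d\le3\ln s/\ln q$. If $C$ is large enough, then $L$ is large, $2\le d\le m$, and (2) holds. Use the repeated lattice with the marking of Lemma 5.

Suppose that $R<L^{t/4}$. By (5), all values in an $R$-certificate are below $\alpha$. By (11), its cost is at least $\sqrt n>s$. Therefore an $R$-certificate of cost at most $s$ has $\ln R\ge(t/4)\ln L$. The theorem follows from

$$
t\ge\frac m{2d}\ge\frac{m\ln q}{6\ln s},\qquad \ln L\ge\frac{\ln k}{261}.\qquad∎
$$

## IV. Solutions That Match the Lower Bounds

We now show that existing methods come close to both theorems.

### A. Latent-Dynamic Inference

Take the library with one cell for each label prefix, consisting of the labelings with that prefix. Bound each cell by its total weight. The forward algorithm gives programs of width 3 and size $O(mq^2k^2)$, and $M\le2q^m$.

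Suppose that LDI stops after $n$ steps. Each visited labeling is a cell of weight at most $W_\theta^*$. The unvisited labelings split into at most $nmq$ prefix cells. By the stopping rule, even the sum of their weights is at most $W_\theta^*$.

So LDI yields a 1-certificate of cost $n\cdot\mathrm{poly}(m,q,k)$. By Theorem 1, no library of the permitted width and size can lower the exponent of $n$ on all lattices.

### B. A Block Version of the Park–Darwiche Bound

The bound of [5] moves maximizations inside summations. Soop and Lember [12] apply it to blocks of a chain. We include its routine analysis in our setting.

**Theorem 6.** *If $s\ge(mqk)^C$ for a large enough absolute constant $C$, there is a bound for $\mathcal Y^m$, of width 3 and size at most $s$, such that for every $\theta$,*

$$
B(\theta)-\ln W^*_\theta\ \le\ 2\,\frac{m\ln q\,\ln k}{\ln s}.
$$

*Proof.* Let $d=\lceil\ln s/(2\ln q)\rceil$. Cut the chain into $t=\lceil m/d\rceil$ segments of length at most $d$. For a labeling $v$ of segment $i$, let $T_i^v(h,h')$ be the total weight of its paths from the latent variable $h$ just before the segment to the latent variable $h'$ at its end. The node score of $h$ is excluded, and $h$ is a dummy for $i=1$. Define

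$$
V_t(h')=1,\qquad V_{i-1}(h)=\max_v\sum_{h'}T_i^v(h,h')\,V_i(h').
$$

Replacing each maximum by the corresponding segment of a fixed labeling $\pmb y$ gives $V_0\ge W_\theta(\pmb y)$. So $B=\ln V_0$ is a bound.

For the other direction, start with the maximizing $v$ of the first segment. Its sum has $k$ terms. Keep the largest, which loses a factor of at most $k$, and continue from the corresponding $h'$. In the last segment, keep the whole sum. What remains is the weight of some of the latent-labelings of one labeling. Hence $V_0\le k^{t-1}W^*_\theta$, and $t-1\le2m\ln q/\ln s$.

One backward pass for each $v$ computes $V_0$ in $O(mq^{d+1}k^2)=O(mq^2k^2\sqrt s)$ operations in total. This is at most $s$. ∎

In the range of Theorem 2, the best worst-case ratio is therefore

$$
\exp\Theta\Big(\frac{m\ln q\,\ln k}{\ln s}\Big).
$$

Within that range, optimized cost shifts, narrow semidefinite constraints and adaptive branching together improve the worst-case logarithmic error of the block bound by at most a constant factor.

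### C. Comparison with Results on MAP

Decoding in LCRFs is a case of the marginal MAP problem. Park and Darwiche [13] and de Campos [14] proved that this problem is NP-hard to approximate within subexponential factors on polytrees and on trees, respectively. Like the result of [2], these theorems limit algorithms only under a complexity assumption. They do not identify the base of the exponential, or a matching trade-off between cost and accuracy.

An unconditional exponential bound appears in [13, Thm. 6], for variable elimination. Theorems 1 and 2 also allow search and approximate bounds.

Our theorems need many latent variables. For bounded $q$ and $k$, there is a fully polynomial approximation scheme [14].

### D. Comparison with Lower Bounds for Convex Programs

Equation (10) is the factorization argument of Yannakakis [15], extended to cones in [16]. Fawzi and Parrilo [17] proved exponential lower bounds for exact descriptions of the correlation polytope by semidefinite blocks of fixed size.

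The closest techniques are those of Kothari, Meka and Raghavendra [8] and of Brown-Cohen and Raghavendra [9]. They prove subexponential lower bounds for linear relaxations of constraint satisfaction problems. Our $\mu$ is a truncated likelihood ratio, which is the pseudo-calibration of Barak et al. [18]. Lemma 3 is a variant of the density-restoring partition of [19]. The combination of these two ideas appears in [9]. The residues $c_j(v)$ form a Chinese remainder code [20].

We add two things to this method. First, the code fits into a lattice, and its distance keeps the remainder in Lemma 3 as small as $n^\varepsilon$. This gives the exponent $1-\varepsilon$. Second, (7) fails so rarely that one marking serves for all the halfspaces of all the programs in the library. This allows arbitrary narrow convex constraints and adaptive search.

## V. Conclusions

We studied LCRF decoders that certify their answers with narrow convex bounds from a library of limited size. With enough latent variables, exact decoding can cost nearly as much as enumeration, and the dependence of LDI on its number of steps is essentially optimal. In the range of Theorem 2, the block Park–Darwiche bound has optimal worst-case logarithmic error, up to a constant factor.

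Our constants are large, so the theorems do not apply to models with only a few latent variables per label. They do not cover nonconvex bounds, dominance pruning, or semidefinite constraints as large as the lattice. Finally, the cost counts each bound separately. If $t$ cells share one computation of size $s$, Theorem 1 gives only $st\ge n^{1-\varepsilon}$.
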